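\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Cov}{\mathbb C}
\newcommand{\pto}{\overset{p}{\to}}

\title{Proving the efficiency of linear adjustment for a prognostic score\\ via one identity and one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Historical data can sharpen the analysis of a randomized trial by supplying a predicted outcome, or \textit{prognostic score}, for use as a regression covariate. Schuler et al.\ showed that this procedure has the smallest asymptotic variance of any regular and asymptotically linear estimator when the treatment effect is constant and the prognostic model is consistent. Their argument computes the influence functions of several regression estimators, compares the learned score with an oracle, and takes the lower bound from semiparametric theory. Here, we prove the theorem directly in about a page, lower bound included. An exact identity shows that the estimation error is the between-arm difference in mean noise plus two negligible products. One application of the Cauchy--Schwarz inequality then shows that no regular, asymptotically normal estimator does better. The proof treats the regressions with and without an interaction together, and it needs only second moments in place of compactness and boundedness.
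\end{abstract}

\section{Introduction}

The precision of a randomized trial is limited by the variation in outcomes among subjects who receive the same treatment. Some of that variation can be predicted at baseline, and linear covariate adjustment removes the part that is linear in the covariates \cite{yang,lin}. To reach the nonlinear part, Schuler, Walsh, Hall, Walsh and Fisher \cite{schuler} fit a prognostic model to historical controls and adjust for its predictions. Their main theorem (theorem 2 of the arXiv version) says that this is optimal among regular and asymptotically linear estimators, provided that the effect is constant and the model converges to the control conditional mean. The method has since been reviewed for practitioners \cite{tutorial} and extended to generalized linear models \cite{glm}.

The original proof has four stages. It first specializes a general influence function for M-estimators to two regressions by matrix algebra. It then evaluates the result at the true conditional means. Next it recognizes the outcome as the efficient influence function, whose optimality is quoted from semiparametric theory (see \cite{robins,hahn,tsiatis}). Finally it passes from the true score to the learned one by way of two convergence results and three auxiliary estimators.

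Other work has generalized the last stage. Guo et al.\ \cite{guo} prove equivalence with an oracle regression for cross-fitted predictions under fourth-moment conditions. Cohen and Fogarty \cite{cohen} and Bannick et al.\ \cite{bannick} treat linear adjustment for fitted predictions within broader theories of calibration. The closest result we know is theorem 3 of Seya and Taguri \cite{seya}, which gives oracle equivalence for the regression without an interaction, assuming second moments and a nonconstant $L_2$ limit for the score. These results allow heterogeneous effects and misspecified models, which we do not consider. To obtain optimality from them, one must still evaluate the limiting variance and import the efficiency bound.

Here, we bypass all four stages, and our contribution has two parts. First, we find the limit law from a three-term identity for the error, with no oracle estimator and no prior theory of regression on a fixed covariate. The ingredients are familiar. Writing a regression estimate as a difference in means minus a slope times an imbalance is classical \cite{yang,lin}, and conditioning on the training data is the usual sample-splitting argument \cite{dml}, which Schuler et al.\ also use. The saving comes from combining them at the outset, when the constant effect makes the limiting slope equal to one.

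Second, we prove the efficiency bound in one paragraph. We use the change-of-measure inequality of Hammersley \cite{hammersley} and Chapman and Robbins \cite{chapman}, applied to the \textit{exponential} of the estimation error. Elementary routes to such bounds have a long history: Bahadur \cite{bahadur} used the Neyman--Pearson lemma, Gill and Levit \cite{gill} used the van Trees inequality, and Takatsu and Kuchibhotla \cite{takatsu} used mixture versions of the Hammersley--Chapman--Robbins bound. Our variant needs no prior, no tangent space and no limit law for the likelihood ratio.

\section{Setting and Notation}

We follow the notation of \cite{schuler}. Each of $n$ IID subjects has covariates $X$, potential outcomes $Y_0,Y_1$ with finite variances, and a treatment $W\in\{0,1\}$ independent of $(X,Y_0,Y_1)$. We observe $(X,W,Y)$, where $Y=Y_W$, and call its law $P$. Let $\pi_w=P(W=w)>0$, $\mu_w(X)=\E[Y_w|X]$ and $\tau=\E[Y_1-Y_0]$. Define
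\[
\varepsilon=Y-\mu_W(X),\qquad S=\frac{W}{\pi_1}-\frac{1-W}{\pi_0},\qquad \phi=S\varepsilon .
\]
Randomization gives $\E[\varepsilon|X,W]=\E[\phi|X,W]=0$. The optimal variance will turn out to be
\[
\nu^2=\E[\phi^2]=\frac{\E\big[\V[Y_1|X]\big]}{\pi_1}+\frac{\E\big[\V[Y_0|X]\big]}{\pi_0}.
\]

Let $\bm W$ be the vector of assignments and $n_w$ the size of arm $w$. For any variable $A$, write $\bar A$ for its mean over the trial, $\bar A_w$ for its mean over arm $w$, and $\tilde A=A-\bar A$. The \textit{imbalance} in $A$ and the within-arm sample covariance are
\[
\Delta A=\bar A_1-\bar A_0,\qquad
s_w(A,B)=\frac1{n_w}\sum_{i:W_i=w}(A_i-\bar A_w)(B_i-\bar B_w).
\]
We set both to zero if an arm is empty, an event whose probability vanishes.

A \textit{trial law} is any law $Q$ of $(X,W,Y)$ under which $Y$ has finite variance and $W$ is Bernoulli$(\pi_1)$ and independent of $X$. Its treatment effect is $\tau(Q)=\E_Q[SY]$. As in \cite{schuler}, efficiency is judged in this model, which does not impose a constant effect. An estimator $T_n$ is \textit{regular} if, for every smooth path $P_t$ of trial laws with $P_0=P$ and every $t$, the sequence $\sqrt n(T_n-\tau(P_{t/\sqrt n}))$ has the same limit law under $P_{t/\sqrt n}$ as it has when $t=0$.\footnote{\label{foot:smooth}
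Smooth means differentiable in quadratic mean at $t=0$, with the second moments of $Y$ and of the fixed function $\mu_0(X)$ bounded along the path. Our lower bound uses only paths $dP_t=(1+th)\,dP$ with $h$ bounded, so it does not depend on the details of this convention. An estimator may use the historical data, whose law stays fixed along the path.}
It is \textit{asymptotically linear} if $\sqrt n(T_n-\tau)=n^{-1/2}\sum_i\psi(X_i,W_i,Y_i)+o_p(1)$ for some $\psi$ with mean zero and finite variance. Such an estimator is asymptotically normal, and its asymptotic variance is the variance of that limit.

\section{Prognostic Covariate Adjustment}

Let $m$ be a prognostic model learned from historical data that are independent of the trial, and let $M=m(X)$. The model may change with $n$. The estimate $\hat\tau$ is the least-squares coefficient of treatment in the regression of $Y$ on $[1,W,M]$ (ANCOVA I) or on $[1,\tilde W,\tilde M,\tilde W\tilde M]$ (ANCOVA II). Our theorems apply to both.

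Schuler et al.\ define their estimator to fall back on the difference in means $\Delta Y$ when the score is numerically constant. We make this explicit by dropping the score when $\min_w s_w(M,M)\le\delta$, for a tolerance $\delta$ such that\footnote{
One could test the pooled or the population variance of the score instead, since these have the same limit.}
\begin{equation}
\label{eq:tol}
0\le\delta<\V[\mu_0(X)]\qquad\text{or}\qquad \V[\mu_0(X)]=0<\delta .
\end{equation}
Thus ordinary least squares ($\delta=0$) is covered whenever $\mu_0(X)$ is nonconstant, and every positive tolerance is covered when it is constant.

\subsection{Statistical Properties}

\subsubsection{Optimality With a Known Score}

We start with the ideal case, which is theorem 1 of \cite{schuler}.

\begin{theorem}
\label{thm:known}
Suppose that $\mu_1(X)=\mu_0(X)+\tau$, and take $m=\mu_0$ and $\delta=0$. Then $\hat\tau$ has asymptotic variance $\nu^2$, and no regular and asymptotically linear estimator has a smaller one.
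\end{theorem}

The original argument establishes this case first and builds on it. For us it is a by-product (corollary \ref{cor:known} in the appendix), because a learned score can be handled directly.

\subsubsection{Optimality With a Learned Score}

\begin{theorem}
\label{thm:main}
Suppose that $\mu_1(X)=\mu_0(X)+\tau$ and that $\E[(m(X)-\mu_0(X))^2]\to0$ as $n\to\infty$. Let $\delta$ be as in eq.\ \ref{eq:tol}. Then $\hat\tau$ is regular and asymptotically linear with asymptotic variance $\nu^2$, and every regular estimator with a centered normal limit has asymptotic variance at least $\nu^2$. In particular, $\hat\tau$ is optimal among regular and asymptotically linear estimators with access to $X$.
\end{theorem}

The proof is in the appendix (theorem \ref{thm:appendix} and corollary \ref{cor:regular}). This statement contains the main theorem of \cite{schuler} and its corollary for ANCOVA I. There, the mean-squared error vanishes as the historical sample size $n'$ grows and $n=O(n')$, so it also vanishes as $n\to\infty$. We do not use their further assumptions that $X$ has compact support and that $m$ and $\mu_0$ are bounded.

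The reason for the limit law is visible in the identity
\[
\hat\tau-\tau=\Delta\varepsilon+(1-\hat\beta)\,\Delta\mu_0(X)+\hat\beta\,\Delta\big(\mu_0(X)-M\big),
\]
where $\hat\beta$ is the fitted slope on the score. Randomization makes the imbalance in a baseline variable of order $n^{-1/2}$ times its standard deviation. The second term is therefore negligible because the slope tends to one, and the third because the error in the score tends to zero. What remains is the imbalance in the noise.

\paragraph{A Note on the Tolerance} Some restriction like eq.\ \ref{eq:tol} is implicit in the original theorem. If $0<\V[\mu_0(X)]<\delta$, a useful score is discarded and the variance rises to $\nu^2+\V[\mu_0(X)]/(\pi_0\pi_1)$. If $\V[\mu_0(X)]=\delta=0$, ANCOVA II can diverge (lemma \ref{lem:example}). The analyst need not know which case holds: for bounded models, as assumed in \cite{schuler}, the choice $\delta=n^{-1/2}$ always works (lemma \ref{lem:shrink}).

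\section{Discussion}

The optimality of prognostic covariate adjustment reduces to two facts: the estimator removes everything but the imbalance in the noise, and no regular estimator can improve on the variance of that imbalance. We prove both from the law of large numbers, the central limit theorem, and the inequalities of Markov and Cauchy--Schwarz. No result of \cite{schuler}, of M-estimation or of semiparametric theory enters. Le Cam's third lemma appears once, to confirm that $\hat\tau$ is itself regular, and plays no part in the comparison of variances.

Working from an exact identity also avoids a delicate step. The original proof takes an asymptotic expansion derived for a fixed score and applies it to a score that changes with $n$. That requires the remainder to be small uniformly over the scores, which lemma \ref{lem:example} shows is not automatic. In our identity the remainder is explicit.

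Appendix \ref{appx:math} contains the whole proof. Appendix \ref{appx:extra} is supplementary and covers the tolerance, fixed arm sizes and additional raw covariates. We have not revisited the results of \cite{schuler} on heterogeneous effects or sample size calculation.

\appendix
\counterwithin{theorem}{section}

\section{Mathematical Results}
\label{appx:math}

\begin{lemma}
\label{lem:form}
Both estimators have the form $\hat\tau=\Delta Y-\hat\beta\,\Delta M$. Here $\hat\beta=0$ if the score is dropped, and otherwise $\hat\beta$ is a convex combination of the two slopes $\hat\beta_w=s_w(M,Y)/s_w(M,M)$.
\end{lemma}

\begin{proof}
Each regression fits one line per arm, passing through $(\bar M_w,\bar Y_w)$, and $\hat\tau$ is the gap between the lines at $\bar M$. In ANCOVA I the common slope is the average of the $\hat\beta_w$ with weights proportional to $n_ws_w(M,M)$. In ANCOVA II the slopes are the $\hat\beta_w$ themselves. Since $\bar M-\bar M_1=-(n_0/n)\Delta M$ and $\bar M-\bar M_0=(n_1/n)\Delta M$, the formula then holds with $\hat\beta=(n_0\hat\beta_1+n_1\hat\beta_0)/n$.
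\end{proof}

\begin{lemma}
\label{lem:bound}
If $T_n$ is regular and $Z_n=\sqrt n(T_n-\tau)\rightsquigarrow N(0,v)$ under $P$, then $v\ge\nu^2$.
\end{lemma}

\begin{proof}
Take a bounded $h(X,W,Y)$ with $\E[h|X,W]=0$. For small $t$, $dP_t=(1+th)\,dP$ leaves the law of $(X,W)$ unchanged, so it is a trial law. Its effect is $\tau+ta$, where $a=\E[SYh]=\E[\phi h]$ because $SY-\phi$ is a function of $(X,W)$. By regularity, $Z_n\rightsquigarrow N(a,v)$ under $P_{1/\sqrt n}$. The likelihood ratio $L_n=\prod_i(1+h_i/\sqrt n)$ satisfies $\E[L_n^2]=(1+\E[h^2]/n)^n\le e^{\E[h^2]}$. For the bounded continuous function $g(z)=\min(e^z,K)$, Cauchy--Schwarz gives
\[
\big(\E_{P_{1/\sqrt n}}[g(Z_n)]\big)^2=\big(\E[L_n\,g(Z_n)]\big)^2\le e^{\E[h^2]}\,\E[g(Z_n)^2].
\]
Letting $n\to\infty$ and then $K\to\infty$ yields $e^{2a+v}\le e^{\E[h^2]+2v}$, that is,
\[
v\ \ge\ 2\,\E[\phi h]-\E[h^2]\ =\ \nu^2-\E[(\phi-h)^2].
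\]
Now let $\phi^{(k)}=\phi\,\bm 1(|\phi|\le k)$ and take $h=\phi^{(k)}-\E[\phi^{(k)}|X,W]$. As $k\to\infty$, this converges in $L_2$ to $\phi-\E[\phi|X,W]=\phi$.
\end{proof}

\begin{theorem}
\label{thm:appendix}
Suppose that $\mu_1(X)=\mu_0(X)+\tau$, that $\E[(m(X)-\mu_0(X))^2]\to0$, and that $\delta$ is as in eq.\ \ref{eq:tol}. Then, for both ANCOVA I and ANCOVA II,
\[
\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_p(1)\rightsquigarrow N(0,\nu^2),
\]
and no regular estimator with a centered normal limit has a smaller asymptotic variance.
\end{theorem}

\begin{proof}
Put $U=\mu_0(X)$, $D=U-M$ and $\sigma^2=\V[U]$. The constant effect means that $Y=\tau W+U+\varepsilon$, so lemma \ref{lem:form} gives
\begin{equation}
\label{eq:identity}
\hat\tau-\tau=\Delta\varepsilon+(1-\hat\beta)\,\Delta U+\hat\beta\,\Delta D .
\end{equation}
We use $n_w/n\pto\pi_w$ throughout.

\textit{The imbalances.} Given $\bm W$ and the historical data, the $D_i$ are IID. Conditionally, $\Delta D$ therefore has mean zero and variance $n/(n_0n_1)$ times that of a single $D_i$. The same is true of $U$. Hence
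\[
\E\Big[\frac{n_0n_1}{n}(\Delta D)^2\Big]\le\E[D^2]\to0,\qquad
\E\Big[\frac{n_0n_1}{n}(\Delta U)^2\Big]\le\sigma^2,
\]
and Markov's inequality gives $\sqrt n\,\Delta D=o_p(1)$ and $\sqrt n\,\Delta U=O_p(1)$.

\textit{The slope.} By the law of large numbers, $s_w(U,U)\pto\sigma^2$, $s_w(U,Y)\pto\Cov[U,Y_w]=\sigma^2$ and $s_w(Y,Y)=O_p(1)$. By Markov's inequality, $s_w(D,D)\le n_w^{-1}\sum_{i=1}^nD_i^2\pto0$. Cauchy--Schwarz then makes $s_w(D,U)$ and $s_w(D,Y)$ vanish as well. Since $M=U-D$,
\[
s_w(M,M)\pto\sigma^2,\qquad s_w(M,Y)\pto\sigma^2 .
\]
If $\sigma^2>\delta$, the score is kept with probability tending to one and both $\hat\beta_w\pto1$, so $\hat\beta\pto1$. If $\sigma^2=0<\delta$, then $\Delta U=0$, and $\hat\beta=0$ with probability tending to one. In either case the last two terms of eq.\ \ref{eq:identity} are $o_p(n^{-1/2})$.

\textit{The noise.} The variables $\bm 1(W_i=w)\varepsilon_i$ are IID with mean zero and finite variance, so
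\[
\sqrt n\,\bar\varepsilon_w=\frac{n}{n_w}\cdot\frac1{\sqrt n}\sum_{i}\bm 1(W_i=w)\varepsilon_i
=\frac1{\sqrt n}\sum_{i}\frac{\bm 1(W_i=w)}{\pi_w}\varepsilon_i+o_p(1).
\]
Subtracting the two arms gives the expansion, and the central limit theorem gives its limit. The last claim is lemma \ref{lem:bound}.
\end{proof}

\begin{corollary}
\label{cor:known}
Theorem \ref{thm:known} holds.
\end{corollary}

\begin{proof}
Take $m=\mu_0$. If $\sigma^2>0$, then $\delta=0$ satisfies eq.\ \ref{eq:tol}. If $\sigma^2=0$, the score is exactly constant, so $\delta=0$ and $\delta>0$ give the same estimator.
\end{proof}

The comparison of variances is now complete. We finish with the routine check that $\hat\tau$ belongs to the class it is compared with.

\begin{corollary}
\label{cor:regular}
In the setting of theorem \ref{thm:appendix}, $\hat\tau$ is regular.
\end{corollary}

\begin{proof}
Take a smooth path with densities $p_t$ and score $h$, so that $(\sqrt{p_t}-\sqrt{p_0})/t\to h\sqrt{p_0}/2$ in $L_2$. Le Cam's third lemma \cite[theorem 7.2 and example 6.7]{vdv} says that a statistic equal to $n^{-1/2}\sum_i\phi_i+o_p(1)$ under $P$, with $\phi$ centered and square-integrable, converges to $N(t\,\E[\phi h],\E[\phi^2])$ under $P_{t/\sqrt n}$. It thus suffices to show that $\tau(P_t)$ has derivative $\E[\phi h]$ at zero. Since $SY-\phi=\tau W/\pi_1+S\mu_0(X)$ has mean $\tau$ under every $P_t$,
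\[
\frac{\tau(P_t)-\tau}{t}=\frac{\E_{P_t}[\phi]}{t}
=\int\frac{\sqrt{p_t}-\sqrt{p_0}}{t}\cdot\phi\,(\sqrt{p_t}+\sqrt{p_0}).
\]
The second factor is bounded in $L_2$ (footnote \ref{foot:smooth}) and converges in $L_2$ to $2\phi\sqrt{p_0}$ on each set $\{|\phi|\le k\}$, so it converges weakly. The integral therefore tends to $\E[\phi h]$.
\end{proof}

\section{Additional Results}
\label{appx:extra}

\begin{lemma}
\label{lem:example}
If $\mu_0$ is constant and $\delta=0$, ANCOVA II can diverge even though the effect is constant, $X$ has compact support, and $m$ is bounded and consistent.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $[0,1]$, let $Y_0=Y_1$ be standard normal and independent of $X$, and let $m(x)=x^{n^2}$. Then $\mu_0=\mu_1=0$ and $\E[m(X)^2]\to0$. Let $A>B$ be the two largest scores in the trial. The ratio of the second largest $X_i$ to the largest has distribution function $r^{n-1}$ on $[0,1]$, so
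\[
P(A\ge n^2B)=n^{-2(n-1)/n^2}\to1 .
\]
On this event, the arm $w$ that does not contain $A$ has $\bar M-\bar M_w\ge(n-1)B$ and $n_ws_w(M,M)\le nB^2$. Given the covariates and assignments, $\bar Y_0,\bar Y_1,\hat\beta_0,\hat\beta_1$ are independent normal variables. So $\hat\tau$ is conditionally normal with variance at least
\[
\frac{(\bar M-\bar M_w)^2}{n_ws_w(M,M)}\ge\frac{(n-1)^2}{n},
\]
and $|\hat\tau|\to\infty$ in probability.
\end{proof}

\begin{lemma}
\label{lem:shrink}
If $|m|\le b$ for a constant $b$, theorem \ref{thm:main} holds with $\delta=n^{-1/2}$ in place of eq.\ \ref{eq:tol}.
\end{lemma}

\begin{proof}
Nothing changes when $\sigma^2>0$. When $\sigma^2=0$ we have $\Delta U=0$, so by eq.\ \ref{eq:identity} we need only $\hat\beta=O_p(1)$. In this case $n_ws_w(M,Y)=\sum_{i:W_i=w}(M_i-\bar M_w)\varepsilon_i$. The $\varepsilon_i$ are independent and centered given the covariates, assignments and historical data, so this sum has second moment at most $4b^2n\,\E[\varepsilon^2]$. Whether or not the score is kept, $|\hat\beta|\le\sqrt n\max_w|s_w(M,Y)|=O_p(1)$.
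\end{proof}

\paragraph{A Note on Fixed Arm Sizes} Theorem \ref{thm:appendix} holds for any $\bm W$ that is independent of the subjects and the historical data and has $n_1/n\pto\pi_1$. Given $\bm W$, the arms are independent IID samples, so the law of large numbers and the central limit theorem apply conditionally. In lemma \ref{lem:bound}, $L_n$ is still the likelihood ratio and $\E[L_n^2|\bm W]\le\exp\big(\sum_w(n_w/n)\E[h^2|W=w]\big)$. Bounded convergence gives $\limsup\E[L_n^2]\le e^{\E[h^2]}$, which is all that the proof uses.

\paragraph{A Note on Raw Covariates} The same argument allows a vector $M$ of baseline regressors in ordinary least squares. Suppose $M$ converges in mean square to a vector $U=U(X)$ with nonsingular covariance $\Sigma$, and that $\mu_0(X)=c+e^\top U$. Then $s_w(M,M)\pto\Sigma$ and $s_w(M,Y)\pto\Sigma e$, so $\hat\beta\pto e$ in both regressions. Eq.\ \ref{eq:identity} becomes $\hat\tau-\tau=\Delta\varepsilon+(e-\hat\beta)^\top\Delta U+\hat\beta^\top\Delta D$, and the conclusion is unchanged. In particular, one may adjust for $X$ alongside the score whenever $(\mu_0(X),X)$ has a finite, nonsingular covariance matrix.

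\end{document}
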